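\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Om}{\Omega}
\newcommand{\Rdc}{R_{\mathrm{dc}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal community structure of the pseudofractal web and other separable networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A partition can be favoured by a block model without being the one the model would choose. I maximise the degree-corrected evidence, with a $\mathrm{Gamma}(\alpha,\alpha)$ prior on the affinities, over \emph{all} partitions of a large graph with $m$ edges. Suppose the graph has small separators and is evenly covered by odd cycles of length at most $15$, as the pseudofractal web is. Then the maximal log-evidence is $\tfrac m2\ln(2m/\alpha)+\varphi_0m+o(m)$, with a universal constant $\varphi_0\simeq-1.4986$. Every optimal partition cuts $o(m)$ edges and, apart from a vanishing fraction of the total degree, consists of about $0.661\sqrt{m/\alpha}$ communities of equal volume. The same conclusions hold with a label prior, and other constants, for balanced graphs with small separators that are evenly covered by triangles and have mean degree at least $4-o(1)$. On bipartite graphs with small separators the outcome is the opposite: almost no edge lies inside an optimal block. The length $15$ is sharp. The optimal partitions of the $(u,v)$-flower cut a vanishing fraction of the edges if and only if $u+v\in\{3,5,\dots,15\}$. Without a label prior, the self-similarity of the pseudofractal web first enters the maximum in a third term, whose order I determine.
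\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Communities are groups of nodes with many links among themselves and few to the outside~\cite{girvan}. Simulations indicate that local growth rules produce them without any help from node attributes~\cite{emergence}. Vazquez~\cite{web} examined this idea on the pseudofractal scale-free web of Dorogovtsev, Goltsev, and Mendes~\cite{dgm}, using a degree-corrected stochastic block model~\cite{karrer} to discount the hubs. The cut along the recursive branches scores higher than the cut between hubs and leaves. Among the partitions into branches, the best one has $3^{\lfloor t/2\rfloor}\sim\sqrt n$ blocks in the generations $t\le9$ that were computed. That work asks for a proof of the square-root law, for the exact evidence at the optimum, and for the extension to the $(u,v)$-flowers. A sequel on the diamond lattice suggests a general law for self-similar graphs~\cite{rg}.

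These calculations compare selected partitions, whereas a detection rule reports the best of all. A block model rewards any regular pattern of connections, including blocks with no internal edges. The basic question is therefore still open: when the rule is free to choose, does it choose communities?

The scale $\sqrt n$ is familiar as a resolution limit~\cite{fortunato}. Peixoto derived it for block models from planted partitions and isolated cliques~\cite{peixoto13,peixoto17}, and Papamichalis and Ruane study how many planted communities the collapsed evidence resolves~\cite{papamichalis}. It has also been observed numerically under triadic closure~\cite{wharrie}. Separators are known to give partitions of high modularity~\cite{lason}, and my lower bounds use the same idea. I know of no earlier result that identifies the maximal evidence to order $m$, or its maximisers, on the graphs considered below.

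Here I solve this optimisation problem for two broad classes of graphs with small separators, neither of which need be self-similar. The answer is decided by short odd cycles. If odd cycles of length at most $15$ cover the edges evenly, the optimal blocks are communities of a universal size, joined by a vanishing fraction of the edges (Theorem~\ref{thm:odd}). If the graph is bipartite, the optimal blocks come in pairs and have almost no internal edges (Theorem~\ref{thm:bip}). The pseudofractal web falls on the first side and the diamond lattice on the second. The flowers show that $15$ cannot be replaced by $17$.

Section~\ref{sec:model} defines the networks and the rule, and Sec.~\ref{sec:edges} rewrites the evidence as a sum over edges. Section~\ref{sec:bip} gives a ceiling for all graphs and treats the bipartite case. Section~\ref{sec:odd} proves the main theorem, Sec.~\ref{sec:webs} applies it to the web and the flowers, and Sec.~\ref{sec:conclusions} concludes.

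\section{Model and detection rule}
\label{sec:model}

\subsection{The networks}

I consider sequences of simple graphs without isolated vertices, with $n$ vertices and $m\to\infty$ edges. Three properties will be used.
\begin{itemize}
\item The graphs are \emph{separable} if deleting $o(m/\ln m)$ edges leaves components with at most $o(\sqrt m/\ln m)$ edges each.
\item They are \emph{tiled} by a family of cycles if there are weights $y_\Gamma\ge0$ on these cycles with $\sum_{\Gamma\ni e}y_\Gamma\le1$ for every edge $e$, and the uncovered weight $U=m-\sum_\Gamma y_\Gamma|\Gamma|$ is $o(m)$.
\item They are \emph{balanced} if no subgraph has a ratio of edges to vertices above $m/n$.
\end{itemize}

In a planar graph, or a graph excluding a fixed minor, one can remove $O(n/\sqrt y)$ vertices and leave components of at most $y$ vertices~\cite{lipton,alon}. Taking $y=m^{1/3}$ shows that such graphs are separable whenever the vertices of degree above $m^{1/10}$ have total degree $o(m/\ln m)$. A planar triangulation is tiled by its faces, with weights $1/2$, and is balanced by Euler's formula.

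The $(u,v)$-flower~\cite{flowers} starts from a cycle of length $w=u+v\ge3$, with $u,v\ge1$. Each generation replaces every edge by two parallel paths of lengths $u$ and $v$, so that $m=w^{t+1}$ at generation $t$. A \emph{branch of level $j$} is the subgraph grown from one edge of generation $t-j$. It has $w^j$ edges and meets the rest of the graph in two \emph{terminals}, each incident to $2^j$ of its edges. Deleting these terminal edges at a level with $w^j\asymp m^{1/3}$ shows that flowers are separable. The branches of level $1$ are $w$-cycles, and they tile the flower with $U=0$.

The pseudofractal web is the $(1,2)$-flower. It is balanced, because $m=2n-3$ and any $n'\ge2$ vertices span at most $2n'-3$ edges.

\subsection{Degree-corrected evidence}

For a partition $g$, let $e_{rs}$ be the number of edges between blocks $r$ and $s$, with $e_{rr}$ the number inside $r$. The \emph{volume} $\kappa_r$ is the degree sum of block $r$. The \emph{seam} is the set of edges joining different blocks. The evidence against the configuration-model null is~\cite{web}
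\begin{equation}
\Rdc(g)=\frac{\prod_{r\le s}Z(e_{rs},\Om_{rs})}{Z(m,m)},\qquad
Z(e,\Om)=\frac{\alpha^\alpha}{\Gamma(\alpha)}\frac{\Gamma(e+\alpha)}{(\Om+\alpha)^{e+\alpha}},
\label{eq:R}
\end{equation}
where $\Om_{rs}=\kappa_r\kappa_s/2m$ for $r\ne s$ and $\Om_{rr}=\kappa_r^2/4m$. The number of blocks is unrestricted. The parameter $\alpha>0$ is fixed, and $c,C$ denote positive constants that may depend on it and may change from line to line.

Equation~\eqref{eq:R} charges nothing for the labels. I also consider its product with the label prior
\begin{equation}
P(g)=2^{-K}\int\prod_{r=1}^K q_r^{\,n_r}\,d\mathrm{Dir}_\alpha(q),
\label{eq:label}
\end{equation}
where $n_1,\dots,n_K$ are the block sizes and $\mathrm{Dir}_\alpha$ is the symmetric Dirichlet law. Stirling's formula and maximisation of the integrand give
\begin{equation}
-n\ln K-O(K\ln n)\le\ln P(g)\le\sum_r n_r\ln\frac{n_r}{n}.
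\label{eq:labelbounds}
\end{equation}
The label prior is included only where stated. A sequence of partitions is \emph{near-optimal} if its log-objective is within $o(m)$ of the maximum.

\section{The evidence as a sum over edges}
\label{sec:edges}

Put
\begin{equation}
N=\sqrt{2m/\alpha},\qquad x_r=\frac{\kappa_r}{\alpha N},\qquad
\pi_r=\frac{x_r}{N}=\frac{\kappa_r}{2m},\qquad
\chi(z)=\frac{\ln(1+z)}{z}.
\end{equation}
Let $p_{rs}=e_{rs}/\kappa_r$ for $r\ne s$ and $p_{rr}=2e_{rr}/\kappa_r$. This matrix is stochastic and satisfies $x_rp_{rs}=x_sp_{sr}$. For an edge $e$ with ends in blocks $r$ and $s$, set $\delta_e=1$ if $r=s$ and $\delta_e=0$ otherwise, and define
\begin{equation}
z_e=x_rx_s,\qquad a_e=\tfrac12\ln z_e,\qquad
\Delta_e=\tfrac12\Bigl|\ln\frac{x_r}{x_s}\Bigr|,\qquad
I_e=-\tfrac12\ln(p_{rs}p_{sr}).
\end{equation}
If $x_r\le x_s$, then
\begin{equation}
I_e=\Delta_e-\ln p_{rs}\ge\Delta_e .
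\label{eq:ID}
\end{equation}
Angle brackets denote an average over the $m$ edges.

\begin{lemma}
\label{lem:sum}
Uniformly over graphs and partitions,
\begin{align}
\ln\Rdc&=m\ln N+mF+\sum_{r\le s}\eta(e_{rs})+O(\sqrt m),\label{eq:sum}\\
F&=\avg{-I_e+a_e-\ln(z_e+1+\delta_e)}-\sum_{r,s}\pi_r\pi_s\chi(x_rx_s),\label{eq:F}
\end{align}
where $|\eta(j)|\le C\ln(1+j)$ for $j=0$ and for all real $j\ge1$.
\end{lemma}

\begin{proof}
Define $\eta$ by $\ln[\Gamma(j+\alpha)/\Gamma(\alpha)]=j\ln j-j+\eta(j)$. Stirling's formula gives the bound on $\eta$, and
\[
\ln Z(j,\Om)=j\ln\frac{j}{\Om+\alpha}-j-\alpha\ln\Bigl(1+\frac\Om\alpha\Bigr)+\eta(j).
\]
The terms $-j$ cancel against $\ln Z(m,m)=-m+O(\ln m)$. Since $\Om_{rs}=\alpha x_rx_s$ and $\Om_{rr}=\alpha x_r^2/2$, the block pair containing the edge $e$ has
\[
\frac{e_{rs}}{\Om_{rs}+\alpha}=\frac{N\exp(a_e-I_e)}{z_e+1+\delta_e}.
\]
Finally, $\sum_{r\le s}\alpha\ln(1+\Om_{rs}/\alpha)$ differs from
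$\frac\alpha2\sum_{r,s}\ln(1+x_rx_s)=m\sum_{r,s}\pi_r\pi_s\chi(x_rx_s)$
only on the diagonal, by $O(\sum_rx_r)=O(\sqrt m)$.
\end{proof}

The average $\avg{I_e}$ is the entropy of the label at one end of an edge given the label at the other, as in the likelihood of Ref.~\cite{karrer}. The double sum is the Occam penalty.

\begin{lemma}
\label{lem:lip}
Regard $\ln\Rdc$ as a function of the real nonnegative table $(e_{rs})_{r\le s}$ with total $m$. For two tables at $\ell^1$ distance $D$, its values differ by $O(D\ln m)$.
\end{lemma}

\begin{proof}
Interpolate linearly between the tables. The derivative of $\ln Z$ in its first argument is $O(\ln m)$, and $|\partial_\Om\ln Z(j,\Om)|\le1+j/\Om$. As $\partial\Om_{rs}/\partial\kappa_r=\pi_s$, the derivative through $\kappa_r$ is at most $\sum_s(\pi_s+p_{rs})=2$ in absolute value.
\end{proof}

This gives the lower bounds. In a separable graph, distribute the small components among $K\asymp\sqrt m$ groups, always adding to the group with the fewest edges. The resulting table is within $o(m/\ln m)$ of the diagonal table $e_{rr}=m/K$. The computation of Lemma~\ref{lem:sum} applies to that table. For $K\sim N/\sqrt z$ it yields
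\begin{equation}
\ln\Rdc=m\ln N+mf_0(z)+o(m),\qquad
f_0(z)=\tfrac12\ln z-\ln(z+2)-\chi(z).
\label{eq:f0}
\end{equation}
If the graph is also bipartite, take $K\sim N/(2\sqrt z)$ groups and split each along the bipartition. This yields
\begin{equation}
\ln\Rdc=m\ln N+mf_{\mathrm b}(z)+o(m),\qquad
f_{\mathrm b}(z)=\tfrac12\ln z-\ln(z+1)-\chi(z).
\label{eq:fb}
\end{equation}

\section{A ceiling for all graphs}
\label{sec:bip}

Since $zf_{\mathrm b}'(z)=\chi(z)-\tfrac12$ and $\chi$ is decreasing, $f_{\mathrm b}$ has a unique maximum. It lies at the positive root of $\ln(1+z)=z/2$:
\begin{equation}
z_{\mathrm b}\simeq2.513,\qquad\varphi_{\mathrm b}=f_{\mathrm b}(z_{\mathrm b})\simeq-1.2957 .
\end{equation}

\begin{theorem}
\label{thm:bip}
For every sequence of graphs,
\begin{equation}
\max_g\ln\Rdc\le\frac m2\ln\frac{2m}{\alpha}+\varphi_{\mathrm b}m+o(m).
\end{equation}
Equality holds for separable bipartite graphs. On these, every near-optimal partition has $o(m)$ edges inside blocks. All but $o(m)$ of its edges lie between the members of disjoint pairs of blocks, each block of volume $(1+o(1))\sqrt{2\alpha z_{\mathrm b}m}$.
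\end{theorem}

\begin{proof}
It suffices to consider partitions with $\ln\Rdc\ge m\ln N-2m$. We have $F\le-\avg{I_e+|a_e|}$ and $\sum|\eta(e_{rs})|\le Cm$, so $\avg{I_e+|a_e|}=O(1)$. The entry containing the edge $e$ satisfies
\begin{equation}
e_{rs}\ge\tfrac12\alpha N\exp(a_e-I_e).
\label{eq:entry}
\end{equation}
By Markov's inequality, only $O(m/\ln m)$ edges lie in entries smaller than $m^{1/4}$. There are at most $m^{3/4}$ larger entries. Hence $\sum|\eta(e_{rs})|=o(m)$.

The function $G(x)=\ln[x/(x^2+1)]$ is strictly concave in $\ln x$. Also
\[
\frac{(x_r^2+1)(x_s^2+1)}{(z_e+1)^2}=1+\frac{(x_r-x_s)^2}{(z_e+1)^2}
\le1+\frac{(x_r-x_s)^2}{4z_e}=\cosh^2\Delta_e .
\]
Substituting in Eq.~\eqref{eq:F} gives
\begin{align}
\varphi_{\mathrm b}-F\ge{}&
\sum_{r,s}\pi_r\pi_s\Bigl[\varphi_{\mathrm b}-\frac{G(x_r)+G(x_s)}2+\chi(x_rx_s)\Bigr]\nonumber\\
&+\avg{I_e-\ln\cosh\Delta_e}
+\Bigl\langle\delta_e\ln\frac{z_e+2}{z_e+1}\Bigr\rangle .
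\label{eq:bipgap}
\end{align}
By concavity the square bracket is at least $\varphi_{\mathrm b}-f_{\mathrm b}(x_rx_s)\ge0$. The second term is nonnegative by Eq.~\eqref{eq:ID}, and so is the third. This proves the upper bound, and Eq.~\eqref{eq:fb} attains it.

For near-optimal partitions of separable bipartite graphs, all three terms tend to zero. The square bracket vanishes only at $x_r=x_s=\sqrt{z_{\mathrm b}}$, and it grows linearly in $|\ln x_r|+|\ln x_s|$. Thus $\sum_r\pi_r|\ln(x_r^2/z_{\mathrm b})|\to0$, and so $\avg{\Delta_e}\to0$. The other two terms now give $\avg{I_e}\to0$ and $\avg{\delta_e}\to0$. Almost every edge therefore joins distinct blocks with $p_{rs},p_{sr}\to1$. Such pairs of blocks are disjoint.
\end{proof}

In the diamond lattice, the $(2,2)$-flower, every edge joins a newest vertex of degree two to an older hub. The optimal partition separates the two ends of almost every such edge, despite the degree correction.

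\section{Short odd cycles select genuine communities}
\label{sec:odd}

\subsection{The optimum}

To treat both objectives together, put $\tau=0$ for the objective $\Lambda=\ln\Rdc$, and $\tau=n/m$ for the objective $\Lambda=\ln(\Rdc P)$. Define
\begin{equation}
f_\tau(z)=\frac{1+\tau}2\ln z-\ln(z+2)-\chi(z),\qquad
\sigma(z)=-z\chi'(z)=\chi(z)-\frac1{1+z}.
\end{equation}
The function $z^2\sigma'(z)$ vanishes at $0$, has derivative $z(1-z)/(1+z)^3$, and is negative at $z=3$. So $\sigma$ increases up to a point of $(1,3)$ and decreases afterwards. For $0\le\tau<1$, the stationarity equation
\begin{equation}
\frac z{z+2}-\sigma(z)=\frac{1+\tau}2
\label{eq:stat}
\end{equation}
therefore has exactly one root $z_\tau>3$, and this root increases with $\tau$. Let $\varphi_\tau=f_\tau(z_\tau)$.

\begin{theorem}
\label{thm:odd}
Assume one of the following.
\begin{enumerate}
\item[(a)] The objective is $\Lambda=\ln\Rdc$, and the graphs are tiled by odd cycles of length at most $15$.
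\item[(b)] The objective is $\Lambda=\ln(\Rdc P)$, and the graphs are balanced, are tiled by triangles, and have $n/m\le\tfrac12+o(1)$.
\end{enumerate}
If the graphs are separable, then
\begin{equation}
\max_g\Lambda=\frac{(1-\tau)m}{2}\ln\frac{2m}{\alpha}+\varphi_\tau m+o(m).
\label{eq:main}
\end{equation}
Moreover, every near-optimal partition has a seam of $o(m)$ edges, and all but $o(m)$ of its volume lies in
\begin{equation}
K_{\mathrm{opt}}=(1+o(1))\sqrt{\frac{2m}{\alpha z_\tau}}
\label{eq:Kopt}
\end{equation}
blocks, each of volume $(1+o(1))\sqrt{2\alpha z_\tau m}$. The upper bound in Eq.~\eqref{eq:main} does not require separability.
\end{theorem}

An edge earns a bounded bonus by lying in the seam, because $\delta_e=0$ in Eq.~\eqref{eq:F}. An odd cycle cannot alternate between two blocks, so it must pay for this bonus in entropy. The proof shows that on short cycles the payment always exceeds the bonus.

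\subsection{A bound for each edge}

Write $h(p)=-p\ln p-(1-p)\ln(1-p)$. From now on $\sigma$ means $\sigma(z_\tau)$, and
\begin{equation}
\begin{gathered}
\beta=\frac{z_\tau}{z_\tau+2}=\frac{1+\tau}2+\sigma,\qquad
\chi_1=\chi(z_\tau)+\sigma\ln z_\tau,\\
b=(1-\beta+\tau)\ln2,\qquad
\lambda=h(\beta-\sigma/2)-h(\beta).
\end{gathered}
\end{equation}
Table~\ref{tab:const} lists their values. As $\tau$ increases, $\beta$, $b$ and $\tau+\sigma$ increase, while $\sigma$ and $\chi_1$ decrease. Hence, for $\tau\le\frac12$ and by continuity slightly beyond,
\begin{equation}
\chi_1<\ln2,\qquad b<0.433,\qquad\tau+\sigma<0.627,\qquad\lambda>0.043 .
\label{eq:num}
\end{equation}
For the last bound, $\beta>0.696$, $\sigma>0.126$ and the concavity of $h$ give $\lambda\ge h(0.633)-h(0.696)$.

\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{ccccccc}
$\tau$ & $z_\tau$ & $\varphi_\tau$ & $\sigma$ & $\chi_1$ & $b$ & $\lambda$\\
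\hline
$0$ & $4.582$ & $-1.49855$ & $0.19614$ & $0.6738$ & $0.21062$ & $0.0597$\\
$1/2$ & $14.14$ & $-0.98672$ & $0.12611$ & $0.5262$ & $0.43245$ & $0.1072$\\
\end{tabular}
\end{ruledtabular}
\caption{Rounded constants determined by Eq.~\eqref{eq:stat}. The first row is the rule without a label prior. The second is the pseudofractal web with a label prior. None depends on $\alpha$.}
\label{tab:const}
\end{table}

\emph{The Occam penalty.} As a function of $\ln z$, $\chi$ is concave and then convex. Its tangent at $z_\tau$ is $\chi_1-\sigma\ln z$. The tangent lies below $\chi$ on the convex part, and also at $z=1$ because $\chi_1<\ln2$. It therefore lies below $\chi$ for all $z\ge1$. For $z<1$ we have $\chi(z)>\chi_1$. With $\ln^+=\max(\ln,0)$, this gives $\chi(xy)\ge\chi_1-\sigma(\ln^+x+\ln^+y)$. The block at a random end of a random edge has law $\pi$, so
\begin{equation}
\sum_{r,s}\pi_r\pi_s\chi(x_rx_s)\ge\chi_1-\sigma\avg{\max(2a_e,\,a_e+\Delta_e,\,0)}.
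\label{eq:occam}
\end{equation}

\emph{The label prior, in case (b).} In a balanced graph, each edge can divide a unit mass between its ends so that every vertex receives $m/n=1/\tau$. This is the fractional form of Hakimi's orientation theorem~\cite{hakimi}, and follows from Hall's condition. Put $\rho_r=n_r/(n\pi_r)$. Then
\[
\sum_rn_r\ln\frac{n_r}n=-n\ln N+\sum_rn_r\ln x_r+n\sum_r\pi_r\rho_r\ln\rho_r .
\]
Distributing the middle sum over the edges bounds it by $\tau\sum_e(a_e+\Delta_e)$. Block $r$ receives all the mass of its internal edges and part of that of its seam edges, so $|\rho_r-1|\le1-p_{rr}$. On $[0,2]$ we have $\rho\ln\rho\le2\ln2\,(\rho-1)_+$. Since $\sum_r\pi_r\rho_r=1$, the last sum is at most $\ln2\sum_r\pi_r|\rho_r-1|\le\ln2\,\avg{1-\delta_e}$. Thus
\begin{equation}
\ln P(g)\le-\tau m\ln N+\tau\sum_e\bigl[a_e+\Delta_e+(1-\delta_e)\ln2\bigr].
\label{eq:labeledge}
\end{equation}

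\emph{The deficit of an edge.} Combining Lemma~\ref{lem:sum} with Eqs.~\eqref{eq:occam} and \eqref{eq:labeledge} gives, in both cases,
\begin{equation}
\Lambda\le(1-\tau)m\ln N+\varphi_\tau m-\sum_ed_e+\sum_{r\le s}\eta(e_{rs})+O(\sqrt m).
\label{eq:deficit}
\end{equation}
Here, with $Y_\theta=\theta\ln z_e-\ln(z_e+1+\delta_e)$,
\[
d_e=\varphi_\tau+\chi_1+I_e-\tau\Delta_e-\tau(1-\delta_e)\ln2
-\max\bigl(Y_\beta,\;Y_{\beta-\sigma/2}+\sigma\Delta_e,\;Y_{\beta-\sigma}\bigr).
\]
The definitions give $\varphi_\tau+\chi_1=-h(\beta)-(1-\beta)\ln2$. Maximising over $z_e$ gives
\[
Y_\theta\le-h(\theta)-(1-\theta)\delta_e\ln2 .
\]
The right side is strictly increasing for $\theta\in[\frac12,1)$, an interval that contains all three exponents. Therefore $d_e\ge D_e$, where
\begin{equation}
D_e=\begin{cases}
I_e,&\delta_e=1,\\
I_e-b-\tau\Delta_e-(\sigma\Delta_e-\lambda)_+,&\delta_e=0.
\end{cases}
\label{eq:D}
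\end{equation}

I also need the loss when $z_e$ is not optimal. Let $\psi(y)=\min(y^2,|y|)$ and
\begin{equation}
s_e=I_e+\psi\bigl(\ln(z_e/z_\tau)\bigr)+1-\delta_e,\qquad S=\sum_es_e .
\end{equation}
As a function of $\ln z_e$, each $Y_\theta$ has a nondegenerate maximum and falls linearly in both directions. For an internal edge, $Y_\beta$ peaks at $z_\tau$ and the other two peak strictly lower. Hence $d_e-D_e\ge c\,\psi(\ln(z_e/z_\tau))-C(1-\delta_e)$. For a seam edge, Eqs.~\eqref{eq:ID} and \eqref{eq:num} give $D_e\ge0.37I_e-b$. Together,
\begin{equation}
d_e\ge c\,s_e-C(1-\delta_e).
\label{eq:coercive}
\end{equation}

\subsection{The price of cutting an odd cycle}

\begin{lemma}
\label{lem:cycle}
There is $c_0>0$ such that $\sum_{e\in\Gamma}D_e\ge c_0$ for every cycle $\Gamma$ that meets the seam, provided either that $\Gamma$ is a triangle and $\tau\le\frac12+o(1)$, or that $\tau=0$ and $\Gamma$ has odd length $w\le15$.
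\end{lemma}

\begin{proof}[Proof for triangles]
Let $T$ be the ratio of the largest to the smallest $x_r$ on the triangle, so that $\sum\Delta_e=\ln T$.

Suppose the three blocks are distinct, and let $r$ be the smallest. The two probabilities leading from $r$ to the other blocks have product at most $1/4$. Equation~\eqref{eq:ID} gives $\sum I_e\ge\ln T+\ln4$. Hence $\sum D_e\ge\ln4-3b>0.08$.

Otherwise the blocks are $r,r,s$. Put $p=p_{rs}$. Then $\sum I_e\ge-\ln[(1-p)\,p\,p_{sr}]$ and
\[
\sum D_e=\sum I_e-2b-\max\bigl(\tau\ln T,\;(\tau+\sigma)\ln T-2\lambda\bigr).
\]
If $x_s\ge x_r$, then $p_{sr}=p/T$, so $\sum D_e\ge\ln(27/4)-2b>1$. If $x_s<x_r$, then $T\le1/p$. For $0<\theta<1$ it follows that
\[
\sum I_e-\theta\ln T\ge-\ln\bigl[p^{1-\theta}(1-p)\bigr]
\ge(2-\theta)\ln(2-\theta)-(1-\theta)\ln(1-\theta).
\]
The right side exceeds $0.95$ at $\theta=0.501$ and $0.80$ at $\theta=0.627$. By Eq.~\eqref{eq:num},
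$\sum D_e\ge\min(0.95,\,0.80+0.086)-0.866=0.02$.
\end{proof}

\begin{proof}[Proof for $\tau=0$ and odd $w\le15$]
Let $J$ be the number of seam edges of $\Gamma$. Regard each edge of $\Gamma$ as two directed \emph{steps}. Let $M_{rs}$ count the steps from block $r$ to block $s$, and put $M_r=\sum_sM_{rs}$, which is even. Gibbs' inequality gives
\begin{equation}
2\sum_{e\in\Gamma}I_e=-\sum_{r,s}M_{rs}\ln p_{rs}\ge W=\sum_rW_r,\qquad
W_r=\sum_sM_{rs}\ln\frac{M_r}{M_{rs}} .
\end{equation}
Each $W_r$ is nondecreasing in every count $M_{rs}$. Call the labelling of $\Gamma$ \emph{exceptional} if it uses two blocks and has exactly one internal edge. I claim that every other nonconstant labelling satisfies
\begin{equation}
W\ge0.526\,J .
\label{eq:claim}
\end{equation}

Since $J\le15$, we may assume $W<7.9$. Call a block on $\Gamma$ \emph{pure} if all its steps lead to one block, necessarily a different one, and \emph{mixed} otherwise. A mixed block has $W_r\ge2\ln2$. Two pure blocks cannot be adjacent, since $\Gamma$ would then alternate between them and $w$ is odd. The count $M_{rs}$ is even if $s=r$ or if $s$ is pure.

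Charge each of the $2J$ seam steps to its starting block if that block is mixed, and otherwise to the block where it ends. It suffices to show that $W_r$ is at least $0.263$ times the charge of each mixed block $r$. Write $M=M_r$, let $a$ be a block receiving the most steps from $r$, and put $j=M-M_{ra}\ge1$. Then
\[
W_r\ge M\,h\bigl(\min(j/M,\tfrac12)\bigr),
\]
and the charge is at most $2M$. If $j\ge0.22M$ we are done, since $h(0.22)>0.526$. Suppose $j<0.22M$.

If $a=r$, the charge is at most $2j$ and $W_r\ge j\ln(M/j)>1.5j$, which suffices. If $a\ne r$, then $M_{ra}\le14$, because not all edges of an odd cycle can join $r$ to $a$. Hence $M\le16$ and $j\le3$. Three cases remain.
\begin{enumerate}
\item \emph{$a$ is mixed and $j\ge2$.} The charge is at most $M+j<1.22M$, and $W_r\ge Mh(1/8)>0.37M$. This suffices.

\item \emph{$a$ is mixed and $j=1$.} By parity, the remaining step leads to a third mixed block. The charge is $M$, and $M\le14$. For $M\le12$, use $h(1/12)>0.28$. For $M=14$, both $W_r$ and $W_a$ are at least $14h(1/14)>3.6$. With the third block this gives $W>8.5$, which was excluded.

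\item \emph{$a$ is pure.} Then $j$ is even, so $j=2$ and $M\ge10$. If one of the two remaining steps led to a pure block, both would. Every edge of $\Gamma$ would then have exactly one end in $r$, which is impossible for odd $w$. So the charge is at most $2M-2$. For $M=10$ we have $W_r\ge10h(1/5)>5>0.263\times18$.

For $M\ge12$ we have $W_r\ge12h(1/6)>5.4$. The two remaining steps do not form an internal edge, since the labelling is not exceptional. They lead either to two other mixed blocks, or to one mixed block that has at least two steps not leading to $r$. In both cases these blocks contribute at least $4\ln2$. Then $W>8.1$, which was excluded.
\end{enumerate}
This proves Eq.~\eqref{eq:claim}. Using $\Delta_e\le I_e$, $\sigma<0.1962$ and $b<0.2107$, we obtain
\[
\sum D_e\ge(1-\sigma)\sum I_e-bJ\ge(0.8038\times0.263-0.2107)J>0.0006\,J .
\]

For the exceptional labelling, $J=w-1\le14$ and $W=(J+2)\,h\bigl(2/(J+2)\bigr)$. This expression is concave in $J$ and vanishes at $J=0$. Therefore
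\[
\sum I_e\ge\frac W2\ge\frac{16\,h(1/8)}{28}\,J>0.215\,J .
\]
All seam edges have the same imbalance $\Delta$. If $\sigma\Delta\le\lambda$, then $\sum D_e\ge(0.215-b)J>0.004J$. Otherwise $\Delta>\lambda/\sigma>0.3$, and $\sum D_e\ge[(1-\sigma)\Delta-b]J>0.03J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:odd}}

Consider a cycle $\Gamma$ of the tiling. If it lies in one block, Eq.~\eqref{eq:coercive} gives $\sum_\Gamma d_e\ge c\sum_\Gamma s_e$. Otherwise we have both $\sum_\Gamma d_e\ge c_0$ and $\sum_\Gamma d_e\ge c\sum_\Gamma s_e-15C$. A convex combination of the two again gives $\sum_\Gamma d_e\ge c\sum_\Gamma s_e$, with a smaller $c$. Sum over the tiling and use Eq.~\eqref{eq:coercive} on the uncovered weight. The result is
\[
\sum_ed_e\ge cS-CU .
\]

It remains to absorb the terms $\eta$ in Eq.~\eqref{eq:deficit}. The number $s_e$ is the same for all edges of one entry of the table, and $s_e\ge I_e+|a_e|-C$. Fix a large constant $A$. By Eq.~\eqref{eq:entry}, entries with $s_e\le A$ have size at least a constant times $\sqrt m$. There are $O(\sqrt m)$ of them, and they contribute $O(\sqrt m\ln m)$. The other entries contain at most $S/A$ edges and contribute at most $CS/A$. For $A$ large enough, every partition therefore satisfies
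\begin{equation}
\Lambda\le(1-\tau)m\ln N+\varphi_\tau m-cS+O(\sqrt m\ln m+U).
\label{eq:stability}
\end{equation}

This is the upper bound. For separable graphs it is attained up to $o(m)$ by the partition of Eq.~\eqref{eq:f0} with $z=z_\tau$. In case (b), Eq.~\eqref{eq:labelbounds} shows that the label prior adds at least $-\tau m\ln N+\frac12\tau m\ln z_\tau-o(m)$, as required.

Near-optimal partitions thus have $S=o(m)$. Their seam has at most $S$ edges. For fixed $0<\varepsilon<1$, every edge touching a block with $|\ln(x_r^2/z_\tau)|>\varepsilon$ has $s_e\ge\varepsilon^2$. Such blocks have total volume at most
\begin{equation}
2S/\varepsilon^2 .
\label{eq:abnormal}
\end{equation}
Letting $\varepsilon\to0$ slowly gives the stated volumes, and hence the count~\eqref{eq:Kopt}. \qed

\medskip

With no assumption on the graph, Eq.~\eqref{eq:coercive} can be summed directly over the edges. The same argument then gives
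\begin{equation}
\ln\Rdc\le m\ln N+\varphi_0m+C\,|\text{seam}|+O(\sqrt m\ln m).
\label{eq:anygraph}
\end{equation}

\section{The pseudofractal web and the flowers}
\label{sec:webs}

\subsection{Where self-similarity enters}

Both parts of Theorem~\ref{thm:odd} apply to the web. Since $m\sim2n$, they give
\begin{equation}
K_{\mathrm{opt}}\simeq0.934\sqrt{n/\alpha}\quad\text{without a label prior},\qquad
K_{\mathrm{opt}}\simeq0.532\sqrt{n/\alpha}\quad\text{with one}.
\end{equation}
Without a label prior, the first two terms of the maximal evidence are those of any separable planar triangulation with the same $m$. The geometry of the web appears in the next term. Let $\zeta=\ln2/\ln3$, so that $(1+\zeta)/2\simeq0.815$.

\begin{theorem}
\label{thm:web}
On the pseudofractal web,
\begin{equation}
\max_g\ln\Rdc=\frac m2\ln\frac{2m}\alpha+\varphi_0m-\Theta\bigl(m^{(1+\zeta)/2}\ln m\bigr).
\end{equation}
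Every maximiser has between $c\,m^{(1+\zeta)/2}$ and $C\,m^{(1+\zeta)/2}\ln m$ seam edges. It has $(1+o(1))\sqrt{2m/(\alpha z_0)}$ blocks of volume at least $m^{1/3}$.
\end{theorem}

\begin{proof}
For the lower bound, list the edges in the order of the ternary tree of branches. Cut the list into $K=\lfloor N/\sqrt{z_0}\rfloor$ intervals whose lengths differ by at most one. Each interval is a disjoint union of branches, at most four of each level $j$, with $3^j\le\lceil m/K\rceil$. Assign the nonterminal vertices of these branches to the block of the interval, and all remaining vertices arbitrarily. All but $O(\sum_j2^j)=O(m^{\zeta/2})$ edges of an interval are then internal to its block. Lemmas~\ref{lem:sum} and \ref{lem:lip} give the lower bound.

For the upper bound, let $X$ be a set of nonterminal vertices of a branch of level $j$, with $\partial$ boundary edges. I claim that its volume is at most $2\partial^{1/\zeta}$. This is trivial for $j=0$. For $j\ge1$, the branch consists of three branches of level $j-1$: one joins its terminals, and two meet at a middle vertex. By induction, the terminals of a branch of level $j$ are joined by $2^j$ edge-disjoint paths. If $X$ contains the middle vertex, then $\partial\ge2\cdot2^{j-1}$, while the volume is at most $2\cdot3^j$. Otherwise apply the claim in the three smaller branches and use the superadditivity of $\partial^{1/\zeta}$. This proves the claim.

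A set that separates the three seed vertices has at least $2^t$ boundary edges. For any other set, the claim applies to it or to its complement. Hence every block with $\kappa_r\le m$ has $\partial_r\ge c\kappa_r^\zeta$ seam edges.

Since $p_{rs}\le\partial_r/\kappa_r$ for $s\ne r$,
\[
S\ge\frac12\sum_r\partial_r\Bigl(1+\ln\frac{\kappa_r}{\partial_r}\Bigr),
\]
and each summand increases with $\partial_r\le\kappa_r$. By Theorem~\ref{thm:odd}, a maximiser has at least $c\sqrt m$ blocks with volume of order $\sqrt m$. Its seam therefore has at least $c\,m^{(1+\zeta)/2}$ edges, and $S\ge c\,m^{(1+\zeta)/2}\ln m$. Equation~\eqref{eq:stability}, with $U=0$, gives the upper bound.

Comparing Eq.~\eqref{eq:stability} with the lower bound gives $S=O(m^{(1+\zeta)/2}\ln m)$, which bounds the seam from above. By Eq.~\eqref{eq:abnormal}, for fixed $\varepsilon$ only $O(S/m^{1/3})=o(\sqrt m)$ blocks of volume at least $m^{1/3}$ have $|\ln(x_r^2/z_0)|>\varepsilon$. The count follows.
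\end{proof}

This also locates the hierarchical partitions of Ref.~\cite{web}. By Lemma~\ref{lem:lip}, the partition into $K=3^j\asymp\sqrt m$ branches obeys Eq.~\eqref{eq:f0} with $z=2m/(\alpha K^2)$, however the terminals are assigned. For $\alpha=1$ and $K=3^{\lfloor t/2\rfloor}$, we have $z=6$ at even $t$ and $z=18$ at odd $t$. These partitions fall short of the maximum by about $0.009m$ and $0.216m$, respectively. Since $f_0(2)>f_0(18)$, the next finer level is better at large odd $t$. The formula $3^{\lfloor t/2\rfloor}$, found for $t\le9$, thus does not persist even within the hierarchy.

\subsection{Which flowers have communities}

\begin{theorem}
\label{thm:flowers}
Fix $u,v$ and $\alpha$, and maximise $\Rdc$ over all partitions of the $(u,v)$-flower. The fraction of edges in the seam of a maximiser
\begin{enumerate}
\item[(i)] tends to $0$ if $u+v$ is odd and at most $15$;
\item[(ii)] is bounded away from $0$, for large $t$, if $u+v$ is odd and at least $17$;
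\item[(iii)] tends to $1$ if $u+v$ is even.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:odd}(a). If $w=u+v$ is even, the flower is bipartite, and (iii) follows from Theorem~\ref{thm:bip}.

Let $w\ge17$ be odd. Colour all vertices of generation $t-1$ or earlier black. Colour the new paths alternately black and white, with one black--black edge on each path of odd length. Each branch of level $1$ then has $w-1$ black--white edges and one black--black edge. Distribute the branches of a level with $w^j\asymp m^{1/3}$ evenly among $K$ groups, and split each group by colour.

By Lemma~\ref{lem:lip}, the terminals and the rounding change the log-evidence by $o(m)$, so we may evaluate the ideal table. In it the black and white volumes of a group have ratio $T=(w+1)/(w-1)\le9/8$. Choose $K$ so that $x_{\mathrm{black}}x_{\mathrm{white}}\to z=2.6$. The three parts of Eq.~\eqref{eq:F} are bounded as follows.

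First,
\[
\avg{I_e}=\frac{w+1}{2w}\,h\Bigl(\frac2{w+1}\Bigr)\le\frac9{17}h\Bigl(\frac19\Bigr)<0.1847 .
\]
Second, $\sqrt y/(y+2)$ decreases for $y\ge2$, and $x_{\mathrm{black}}^2=zT\le2.925$. Hence
\[
\avg{a_e-\ln(z_e+1+\delta_e)}\ge
\frac{16}{17}\ln\frac{\sqrt{2.6}}{3.6}+\frac1{17}\ln\frac{\sqrt{2.925}}{4.925}>-0.8182 .
\]
Third, let $\omega=(w-1)/2w<\frac12$ be the white fraction of the volume. As $\chi$ is decreasing, the Occam penalty is at most
\[
\chi(z)+\omega^2\bigl[\chi(zT)+\chi(z/T)-2\chi(z)\bigr].
\]
The representation $\chi(z)=\int_0^1dy/(1+yz)$ gives $|d^2\chi/d(\ln z)^2|<0.1$. The penalty is therefore below $\chi(2.6)+0.025\ln^2(9/8)<0.4931$.

Altogether $F>-1.4960>\varphi_0+0.002$. By Eq.~\eqref{eq:anygraph}, any partition that does at least this well has $cm$ or more seam edges.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

I have maximised the degree-corrected evidence~\eqref{eq:R} over all partitions, for large separable graphs of two kinds. There are four findings. (1)~If odd cycles of length at most $15$ tile the graph, the maximum is universal to order $m$, and the optimal blocks are communities of equal volume with a vanishing seam. For balanced graphs tiled by triangles, with mean degree at least $4-o(1)$, this structure survives a label prior. (2)~Separable bipartite graphs attain, to order $m$, the largest evidence any graph can have, with blocks that contain almost no edges. (3)~On the pseudofractal web the rule does choose genuine communities, of order $\sqrt n$ in number. Their size is set by the prior, and self-similarity enters only the third term of the evidence. (4)~Among the flowers, the optimal seam vanishes exactly when $u+v$ is odd and at most $15$.

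The counts above omit a remainder of vanishing relative volume, whose blocks I have not counted. The constants, including the length $15$, belong to the Gamma prior of Eq.~\eqref{eq:R}. The exact term of order $m$ for odd flowers with $u+v\ge17$ remains open, as does the structure of a typical partition drawn from the full posterior.

\begin{thebibliography}{99}

\bibitem{girvan} M. Girvan and M. E. J. Newman, Community structure in social and biological networks, Proc. Natl. Acad. Sci. USA \textbf{99}, 7821 (2002).

\bibitem{emergence} A. Vazquez, Emergence of network communities driven by local rules, arXiv:2501.17042 (2025).

\bibitem{web} A. Vazquez, Community structure of the pseudofractal web, arXiv:2607.03010 (2026).

\bibitem{dgm} S. N. Dorogovtsev, A. V. Goltsev, and J. F. F. Mendes, Pseudofractal scale-free web, Phys. Rev. E \textbf{65}, 066122 (2002).

\bibitem{karrer} B. Karrer and M. E. J. Newman, Stochastic blockmodels and community structure in networks, Phys. Rev. E \textbf{83}, 016107 (2011).

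\bibitem{rg} A. Vazquez, The Ramsey community number as a renormalization-group crossing, arXiv:2607.05954 (2026).

\bibitem{fortunato} S. Fortunato and M. Barth\'elemy, Resolution limit in community detection, Proc. Natl. Acad. Sci. USA \textbf{104}, 36 (2007).

\bibitem{peixoto13} T. P. Peixoto, Parsimonious module inference in large networks, Phys. Rev. Lett. \textbf{110}, 148701 (2013).

\bibitem{peixoto17} T. P. Peixoto, Bayesian stochastic blockmodeling, arXiv:1705.10225 (2017).

\bibitem{papamichalis} M. Papamichalis and R. Ruane, Evidence thresholds of collapsed structured block models, arXiv:2601.02828 (2026).

\bibitem{wharrie} S. Wharrie, L. Azizi, and E. G. Altmann, Micro-, meso-, macroscales: The effect of triangles on communities in networks, Phys. Rev. E \textbf{100}, 022315 (2019).

\bibitem{lason} M. Laso\'n and M. Sulkowska, Modularity of minor-free graphs, J. Graph Theory \textbf{102}, 728 (2023).

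\bibitem{lipton} R. J. Lipton and R. E. Tarjan, Applications of a planar separator theorem, SIAM J. Comput. \textbf{9}, 615 (1980).

\bibitem{alon} N. Alon, P. Seymour, and R. Thomas, A separator theorem for nonplanar graphs, J. Am. Math. Soc. \textbf{3}, 801 (1990).

\bibitem{flowers} H. D. Rozenfeld, S. Havlin, and D. ben-Avraham, Fractal and transfractal recursive scale-free nets, New J. Phys. \textbf{9}, 175 (2007).

\bibitem{hakimi} S. L. Hakimi, On the degrees of the vertices of a directed graph, J. Franklin Inst. \textbf{279}, 290 (1965).

\end{thebibliography}

\end{document}
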